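\documentclass{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ri}{\mathrm{i}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\begin{document}
\sloppy

\title{\itshape A Single Series and Probability Mixtures for the Distribution of the Sample Variance from Gamma Parents of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Royen expressed the cdf of the sample variance of $n$ gamma variables by a double series, whose uniform truncation error after $N$ terms is of order $N^{-(n-1)/2}$. Here the cdf is given, for all $n$ and all positive orders, by a single series of powers, in some cases with logarithms, whose terms decrease factorially. For equal orders the coefficients satisfy a linear recurrence of fixed length. A version in which all coefficients are finite sums has the uniform error $O(e^{-N/(n+1)})$. Royen's question about a probability mixture is also answered. A mixture of gamma distributions with a common scale exists for the sample standard deviation if and only if all the orders are integers, and signed summable weights do not change this. If products of gamma variables and roots of truncated beta variables are admitted as further components, then a probability mixture with geometrically decreasing weights exists for all orders.
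\end{abstract}

\section{Introduction}

The study of the sample variance $S^2$ from a gamma parent began with the moment approximations of Craig (1929) and Pearson (1929). Exponential samples were considered by Lam (1980). Royen (2007a) obtained the exact cdf for every order $\alpha$ and every sample size as a double series. For integer $\alpha$ he also found a single series with truncated moments, and for $\alpha=1$ a probability mixture of gamma distributions. He asked for a similar mixture for all $\alpha>0$. In Royen (2007b) the cdf is written, also for unequal orders, as an integral over the real line whose kernel is a Hermite series. Moment methods for the related statistic of Greenwood are found in Royen (2010) and in Erdmann-Pham, Terhorst and Song (2020). The results of Royen (2008), and the closed forms of Osan, Chu and Yu (2026) and Osan (2026) for three and four observations, concern bounded parents. For non-integer orders the double series and the integral appear to be the best available representations.

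Let $X_1,\ldots,X_n$, $n\ge2$, be independent gamma variables with unit scale and orders $\alpha_1,\ldots,\alpha_n>0$, and let $S^2=(n-1)^{-1}\sum(X_i-\bar X)^2$. The gamma cdf of order $\beta$ is denoted by $G_\beta$. We put
\[
a=\sum_{i=1}^n\alpha_i,\quad d=\frac{n-1}2,\quad b_j=n-1+2j,\quad \Lambda=\sqrt{n(n-1)},\quad m=\lceil\max\alpha_i\rceil-1 .
\]
With the angle $\Phi$ between $(X_1,\ldots,X_n)$ and $(1,\ldots,1)$ let
\[
Y=\sum_{i=1}^n X_i,\quad \xi_i=\frac{X_i}{\bar X}-1,\quad T=\sum_{i=1}^n\xi_i^2\le\Lambda^2,\quad V=\frac n{\sqrt T}=\sqrt n\cot\Phi>1 .
\]
The Dirichlet vector $(X_i/Y)$ is independent of $Y$, and $\sqrt{n-1}\,S=Y/V$. Hence
\begin{equation}\label{F}
F(r):=\Pr\{(n-1)S^2\le r^2\}=\cE\,G_a(rV),\qquad r>0,
\end{equation}
where
\begin{equation}\label{t}
G_a(rv)=\sum_{k=0}^\infty t_k(r)\,v^{a+k},\qquad t_k(r):=\frac{(-1)^k\,r^{a+k}}{\Gamma(a)\,k!\,(a+k)} .
\end{equation}
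Royen's coefficients are the moments $\mu(s)=\cE(\sqrt n\cos\Phi)^s$ at $s=a+k$, $k\in\bN_0$:
\begin{equation}\label{mu}
\mu(a+k)=\frac{2\,\Gamma(a)\,k!}{\Gamma((a+k)/2)}\sum_{(k)}\prod_{i=1}^n\frac{\Gamma((\alpha_i+k_i)/2)}{2\,\Gamma(\alpha_i)\,k_i!}.
\end{equation}
(To see this for arbitrary orders, integrate $(\sum x_i)^ke^{-\sum x_i^2}\prod x_i^{\alpha_i-1}$ over the positive orthant, once by the multinomial theorem and once along rays.) The main theorem of Royen (2007a), his theorem 4.1, states for equal orders that
\begin{equation}\label{royen}
F(r)=\sum_{i=0}^\infty A_i(r),\qquad A_i(r)=\sum_{k=0}^\infty\frac{((a+k)/2)_i}{i!\,n^i}\,\mu(a+k+2i)\,t_k(r),
\end{equation}
with $A_i(r)=O(i^{-(n+1)/2})$ uniformly in $r$.

The series (\ref{t}) cannot be integrated termwise in (\ref{F}), because $\cE V^s=\infty$ for $s\ge n-1$. We shall replace the missing moments by their analytic continuation and add the contributions of its poles. Section~\ref{s2} gives the upper tail of $V$, which determines the poles. Section~\ref{s3} shows how the continued moments are computed. The main result is theorem~\ref{main} in section~\ref{s4}, and the mixture question is answered by theorems~\ref{mix} and~\ref{iff}. The proofs are collected in the appendix.

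The idea of treating a cone around the diagonal separately is taken from Royen's work on integer orders. Reading an expansion from the poles of a Mellin transform is classical. The two leading exponents, with a logarithm when they coincide, were observed for a power function parent in theorem 3 of Royen (2008). Negative binomial mixtures of gamma distributions go back at least to Robbins and Pitman (1949).

As in Royen's papers, $\sum_{(k)}$ extends over all $(k_1,\ldots,k_n)\in\bN_0^n$ with sum $k$. Further, $(x)_k$ is the rising factorial, $\psi=\Gamma'/\Gamma$ and $B(p,q;x)=\int_0^xt^{p-1}(1-t)^{q-1}dt$. The symbol $[f(s)]_{s_0}$ denotes the constant term of the Laurent series of $f$ at $s_0$, which is $f(s_0)$ at a regular point. All $O$-constants may depend on $n$ and the orders.

\section{The distribution of the angle $\Phi$ near zero}\label{s2}

For equal integer orders the cdf of $\tan\Phi$ is a polynomial near zero, and theorem 3.1 in Royen (2007a) determines its coefficients by a system of linear equations. For general orders the leading coefficient is given in lemma 1 of Royen (2010). The next theorem gives all the coefficients explicitly.

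\begin{theorem}\label{tail}
{\rm(a)} For $v>\Lambda$ we have, with absolute convergence,
\begin{equation}\label{tailV}
\Pr\{V\ge v\}=\sum_{j=0}^\infty c_j\,v^{-b_j},
\end{equation}
\begin{equation}\label{c}
c_j=\frac{\Gamma(a)\,\pi^d\,n^{n-a-1/2}\,(n/2)^{2j}}{\Gamma(d+1+j)\prod_\nu\Gamma(\alpha_\nu)}
\sum_{k=0}^j\frac{(n-a+2k)_{2j-2k}}{(j-k)!\,(-n)^{j-k}}\sum_{(k)}\prod_{\nu=1}^n\frac{(1-\alpha_\nu)_{2k_\nu}}{k_\nu!}.
\end{equation}
{\rm(b)} The numbers $h_j$ defined by
\begin{equation}\label{h}
\sum_{j=0}^\infty h_jt^j=(1-t)^{-m}\sum_{j=0}^\infty(d+j)\,c_j\,n^{-b_j}t^j
\end{equation}
are non-negative, and
\begin{equation}\label{cbound}
\sum_{j=0}^\infty|c_j|(2n)^{-b_j}\le2^m\Pr\{V\ge2n\}.
\end{equation}
{\rm(c)} If all the orders are integers, then $c_j=0$ whenever $b_j\ge a$. Otherwise the sum in (\ref{tailV}) has no analytic continuation to a neighbourhood of $v=\Lambda$.
\end{theorem}

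\section{The continued moments of $\cot\Phi$}\label{s3}

Let $M(s)=\cE V^s$ for ${\rm Re}\,s<n-1$. By (\ref{tailV}),
\begin{equation}\label{M}
M(s)=\cE(V^s;V<2n)+\sum_{j=0}^\infty c_j\,\frac{b_j\,(2n)^{s-b_j}}{b_j-s}.
\end{equation}
The right side continues $M$ to a meromorphic function in the plane. Its only possible poles are the $b_j$, and they are simple with residues $-b_jc_j$. The coefficients of our series are
\[
M_k:=[M(s)]_{a+k},\qquad k\in\bN_0 .
\]
A pole is met here only if $a$ is an integer while some $\alpha_i$ is not.

The $M_k$ are approximated with geometric speed by finite sums. Put
\begin{equation}\label{Om}
\Omega_N(s,b)=\frac{n^{(s-b)/2}}{b-s}\,\frac{\Gamma(b/2)\,\Gamma(N+(s-b)/2)}{\Gamma(s/2)\,\Gamma(N)}
\end{equation}
and, for $J\in\bN$ and $N=(n+1)J$,
\begin{equation}\label{MJ}
M^{(J)}(s)=\sum_{i=0}^{N-1}\frac{(s/2)_i}{i!\,n^i}\,\mu(s+2i)+\sum_{j=0}^{J-1}b_jc_j\,\Omega_N(s,b_j).
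\end{equation}
By (\ref{mu}) and (\ref{c}), the number $M_k^{(J)}:=[M^{(J)}(s)]_{a+k}$ is a finite expression in values of $\Gamma$, and at a pole also of $\psi$ and $\ln n$.

\begin{theorem}\label{approx}
For every fixed $k$ we have $M_k=M_k^{(J)}+O(e^{-J})$ as $J\to\infty$.
\end{theorem}

For identically distributed variables this limit is needed only for $k\le 2n-3$.

\begin{theorem}\label{rec}
Let $\alpha_1=\ldots=\alpha_n=\alpha$. Define $H_0=M$, $H_1=0$, $H_2(s+2)=-\frac12n^2M(s)$ and, successively for $j=2,\ldots,n-1$,
\begin{align}
(j+1)H_{j+1}(s+2)={}&jH_j(s+2)+\frac ns\Big\{(n-j+2)(n-j+1)H_{j-2}(s)\nonumber\\
&+(n-j+1)(2j-2-s)H_{j-1}(s)\nonumber\\
&+j(a+j-1-s)H_j(s)\Big\}.\label{H}
\end{align}
Then
\begin{equation}\label{close}
(s-n+1)M(s)=\sum_{j=2}^n(n-1+j\alpha-s)H_j(s).
\end{equation}
This is a recurrence $M(s)=\sum_{\ell=1}^{n-1}R_\ell(s)M(s-2\ell)$ with rational functions $R_\ell$ which have no poles on $s>2n-3$. For $k\ge2n-2$ it gives
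\begin{equation}\label{Mk}
M_k=\sum_{\ell=1}^{n-1}R_\ell(a+k)\,M_{k-2\ell},
\end{equation}
except that, if $a+k=b_j$, the sum $\sum_{\ell=1}^{\min(j,n-1)}R_\ell'(b_j)\,b_{j-\ell}\,c_{j-\ell}$ has to be subtracted on the right side.
\end{theorem}

For $n=2$ the recurrence is $(s-1)M(s)=2(s-a-1)M(s-2)$. For $n=3$ it is
\[
s^2M(s+2)=\tfrac32\big(5s^2-4(a+1)s+4a\big)M(s)-9(s-a)(s-a-1)M(s-2).
\]

\section{The distribution of the sample variance}\label{s4}

Besides the $t_k$ from (\ref{t}) we need the functions
\begin{equation}\label{tau}
\tau_j(r)=\frac{r^{b_j}}{\Gamma(a)}\cdot
\begin{cases}
\Gamma(a-b_j),& b_j-a\notin\bN_0,\\[1ex]
\dfrac{(-1)^k}{k!}\Big(\psi(k+1)+\dfrac1{b_j}-\ln r\Big),& b_j-a=k\in\bN_0 .
\end{cases}
\end{equation}
Let $\kappa=1/{\rm dist}(a,\mathbb Z)$ if $a\notin\bN$, and $\kappa=\ln(2n)$ if $a\in\bN$.

\begin{theorem}\label{main}
Let $n\ge2$ and $\alpha_1,\ldots,\alpha_n>0$.

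{\rm(a)} For all $r>0$,
\begin{equation}\label{single}
\Pr\{(n-1)S^2\le r^2\}=\sum_{k=0}^\infty\big(M_k\,t_k(r)+c_k\,\tau_k(r)\big),
\end{equation}
where
\begin{equation}\label{bounds}
|M_k|\le2^m\big(1+\kappa(a+k)\big)(2n)^{a+k},\qquad|c_k|\le2^m(2n)^{b_k}.
\end{equation}
Thus the series converges absolutely, with factorially decreasing terms.

{\rm(b)} With the finite sums $M_k^{(J)}$ from (\ref{MJ}),
\begin{equation}\label{unif}
\sup_{r>0}\Big|F(r)-\sum_{k=0}^\infty M_k^{(J)}t_k(r)-\sum_{j=0}^{J-1}c_j\tau_j(r)\Big|=O(e^{-J}).
\end{equation}
\end{theorem}

The first sum in (\ref{MJ}) contributes exactly $A_0(r)+\ldots+A_{N-1}(r)$ to (\ref{unif}). So part (b) adds $J=N/(n+1)$ explicit corrections to the $N$th partial sum of (\ref{royen}). They lower the uniform error from $O(N^{-(n-1)/2})$ to $O(e^{-N/(n+1)})$.

As an example which can be checked by hand, take $n=2$ and $\alpha_1=\alpha_2=1$. Then $c_0=\sqrt2$, the other $c_j$ vanish, and $M(s)=2^{s/2}/(1-s)$. The series (\ref{single}) is that of $1-e^{-\sqrt2\,r}$. The value $M_0=-2$ is approximated by $M_0^{(1)}\approx-1.945$ and $M_0^{(2)}\approx-1.996$.

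We turn to series with non-negative terms. The truncated moments $\bar M_\ell=\cE(V^{a+\ell};V<2n)$ are obtained from the $M_\ell$ by subtracting the geometrically convergent series in (\ref{M}). Let $T_j$ be independent of $Y$, with the beta$(d+j,m+1)$ distribution conditioned on $[0,1/4]$. Let $L_j$ be the cdf of $Y\sqrt{T_j}/n$. Since $m$ is an integer, $L_j$ is a finite combination of the expressions (\ref{parts}) below with $\lambda=2n$, which contain only powers and incomplete gamma functions.

\begin{theorem}\label{mix}
For all positive orders
\begin{equation}\label{mixture}
F(r)=\sum_{k=0}^\infty\big(p_k\,G_{a+k}(2nr)+q_k\,L_k(r)\big),
\end{equation}
where the weights
\[
p_k=\frac{(a)_k}{k!}\sum_{\ell=0}^k(-1)^\ell\binom k\ell\frac{\bar M_\ell}{(2n)^{a+\ell}},\qquad q_k=h_k\,B(d+k,m+1;\tfrac14)
\]
are non-negative with total sum $1$. The terms with $k\ge K$ contribute at most $2^{a+1}e^{-K/(4n)}$, for every $r>0$.
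\end{theorem}

The last theorem shows when gamma components alone are sufficient.

\begin{theorem}\label{iff}
For every $n\ge2$ the following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] All the orders $\alpha_i$ are integers.
\item[{\rm(ii)}] $F(r)=\sum_{k=0}^\infty\omega_k\,G_{n-1+k}(\Lambda r)$ with $\omega_k\ge0$ and $\sum\omega_k=1$.
\item[{\rm(iii)}] $F(r)=\int G_\beta(\lambda r)\,\omega(d\beta,d\lambda)$ with a finite signed measure $\omega$ on $(0,\infty)\times(0,\lambda_0]$, for some $\lambda_0<\infty$.
\end{itemize}
In this case (\ref{single}) is an ordinary power series $\sum_{i\ge0}f_i\,r^{n-1+i}$, and
\begin{equation}\label{omega}
\omega_k=(n-2+k)!\sum_{i=0}^k\frac{(n-1+i)f_i}{(k-i)!\,\Lambda^{n-1+i}},\qquad
\sum_{k\ge a-n+K}\omega_k\le2^{a-1}e^{-K/(2n-2)}.
\end{equation}
\end{theorem}

\paragraph{Remarks:}
The bound on $\lambda$ in (iii) cannot be dropped, since (\ref{F}) is a gamma mixture with unbounded $\lambda$.

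The uniform rate of (\ref{royen}) is not the result of a crude estimate. Let $N\le i<2N$ and $r=\delta/\sqrt N$. The absolute ratio of consecutive terms in $A_i(r)$ is at most $r\sqrt n\,((a+1)/2)_i/(a/2)_i$, which is below $1/2$ for a small fixed $\delta$. Then $A_i(r)$ is at least half of its first term. This term is of order $N^{-1}\cE(\cos\Phi)^{a+2i}$, and by (\ref{tailV}) with $v=\sqrt N$ the expectation is at least of order $N^{-d}$. Summing over $i$, we see that the uniform truncation error of (\ref{royen}) is not $o(N^{-(n-1)/2})$.

All the error bounds refer to exact arithmetic. As with (\ref{royen}), the alternating sums require a higher working precision when $n$ or $r$ is large. No comparison of computing times is attempted here.

\appendix
\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

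\paragraph{\it Proof of theorem~\ref{tail}.}
(a) With respect to Lebesgue measure on the hyperplane $\sum\xi_i=0$, the vector $\xi$ has the density
\[
\frac{\Gamma(a)\,n^{1/2-a}}{\prod\Gamma(\alpha_i)}\prod_{i=1}^n(1+\xi_i)^{\alpha_i-1},\qquad\xi_i>-1 .
\]
Let $\theta$ be uniformly distributed on the unit sphere of this hyperplane. Then $\theta_i^2\le(n-1)/n$. By polar coordinates, the density of $T$ at $t<n/(n-1)$ is $Ct^{d-1}w(t)$, where
\[
C=\frac{\Gamma(a)\,\pi^d\,n^{1/2-a}}{\Gamma(d)\prod\Gamma(\alpha_i)},\qquad
w(x^2)=\cE\prod_{i=1}^n(1+x\theta_i)^{\alpha_i-1}=\sum_{j=0}^\infty w_jx^{2j}.
\]
The series converges for $|x|^2<n/(n-1)$, and the odd powers vanish by the symmetry $\theta\to-\theta$. Integration over $t\le n^2/v^2$ gives (\ref{tailV}) with $c_j=Cn^{b_j}w_j/(d+j)$.

The coefficient $w_j$ is a polynomial in the numbers $\beta_i=1-\alpha_i$. To identify it we may assume that all $\beta_i>0$. Let the $Z_i$ be gamma variables of orders $\beta_i$, independent of each other and of $\theta$, and let $Q=\sum Z_i^2-(\sum Z_i)^2/n$. Then $w(x^2)=\cE\exp(-x\sum\theta_iZ_i)$ for small $x$. The average of $(\sum\theta_iZ_i)^{2j}$ over $\theta$ is $Q^j(1/2)_j/(d)_j$. Therefore
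\[
w_j=\frac{\cE Q^j}{4^j\,j!\,(d)_j}.
\]
The independence of $\sum Z_i$ and $\sum Z_i^2/(\sum Z_i)^2$ yields
\[
\cE\Big(\big({\textstyle\sum}Z_i^2\big)^k\big({\textstyle\sum}Z_i\big)^{2j-2k}\Big)=\big({\textstyle\sum}\beta_i+2k\big)_{2j-2k}\;k!\sum_{(k)}\prod_{\nu=1}^n\frac{(\beta_\nu)_{2k_\nu}}{k_\nu!}.
\]
The binomial expansion of $Q^j$ now gives a polynomial identity in the $\beta_i$, and (\ref{c}) follows.

(b) The right side of (\ref{h}) is $C(1-t)^{-m}w(t)$. With $\epsilon_i={\rm sgn}(\alpha_i-1)$, the function $(1-x^2)^{-m}\prod(1+x\theta_i)^{\alpha_i-1}$ equals
\[
\exp\bigg(\sum_{k=1}^\infty\frac{x^{2k}}k\Big(m-\sum_{\alpha_i>1}(\alpha_i-1)\theta_i^{2k}\Big)\bigg)\cdot\prod_{i=1}^n(1-\epsilon_i\theta_ix)^{-|\alpha_i-1|}.
\]
The first factor is even and has non-negative coefficients, because $\sum\theta_i^{2k}\le1$. The second factor is the moment generating function of a real linear combination of gamma variables, so its even coefficients are non-negative. Averaging over $\theta$ gives $h_j\ge0$. It follows for $0\le t\le1/4$ that
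\[
C\sum_j|w_j|t^j\le(1+t)^m\sum_jh_jt^j=\Big(\frac{1+t}{1-t}\Big)^mCw(t)\le2^mCw(t).
\]
Multiplying by $t^{d-1}$ and integrating over $(0,1/4)$, we obtain (\ref{cbound}).

(c) For integer orders $w(x^2)$ is a polynomial in $x$ of degree at most $a-n$, which is the first assertion. Now let some order be non-integer, and let $\alpha_*$ be the smallest such order. Put
\[
z_i=-\theta_i\sqrt{\frac n{n-1}},\qquad W(x)=w\Big(\frac{nx^2}{n-1}\Big)=\cE\prod_{i=1}^n(1-xz_i)^{\alpha_i-1}.
\]
If (\ref{tailV}) could be continued across $\Lambda$, every derivative of $W$ would remain bounded as $x\uparrow1$.

The $z_i$ are the scalar products of $\theta$ with $n$ distinct unit vectors. Choose $\epsilon\in(0,1/2)$ so that the caps $D_i=\{z_i>1-\epsilon\}$ are disjoint. For small $y$ we have $\Pr\{1-z_i\le y\}\asymp y^{(n-2)/2}$, also if $n=2$. On $D_i$ we have $1-xz_i\asymp(1-x)+(1-z_i)$. Hence
\begin{equation}\label{cap}
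\cE\big((1-xz_i)^{-\gamma};D_i\big)\asymp(1-x)^{(n-2)/2-\gamma},\qquad x\uparrow1,\quad\gamma>(n-2)/2 .
\end{equation}
Fix an integer $\ell>n+\max\alpha_i$. The complement of the caps, and the caps with integer $\alpha_i$, give bounded contributions to $W^{(\ell)}(x)$. On any other cap $D_i$, the product $\Pi_i$ of the factors with index different from $i$ is bounded away from $0$ and $\infty$ and has bounded $x$-derivatives. By Leibniz' rule this cap contributes
\[
(1-\alpha_i)_\ell\;\cE\big(z_i^\ell\,\Pi_i\,(1-xz_i)^{\alpha_i-1-\ell};D_i\big)+O\Big(\cE\big((1-xz_i)^{\alpha_i-\ell};D_i\big)\Big).
\]
The main terms with $\alpha_i=\alpha_*$ all have the sign of $(1-\alpha_*)_\ell\ne0$. By (\ref{cap}) their exact order is $(1-x)^{(n-2)/2+\alpha_*-1-\ell}$, which tends to infinity, and all other terms are of smaller order. So $W^{(\ell)}$ is unbounded. \hfill$\Box$

\bigskip
Let $P$ be the distribution of $V$, and let $P_J$ be the measure with the signed density $\sum_{j<J}b_jc_jv^{-b_j-1}$ on the whole half-line $(0,\infty)$. It is not finite near $0$ and will be applied only to integrable functions. With $u=v^2/(n+v^2)$ we have $v^s=(nu)^{s/2}(1-u)^{-s/2}$, and $u=\cos^2\Phi$ at $v=V$. The remainder of the binomial series is
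\begin{equation}\label{rho}
\rho_N(s,v)=v^s-(nu)^{s/2}\sum_{i<N}\frac{(s/2)_i}{i!}u^i=(nu)^{s/2}\sum_{i\ge N}\frac{(s/2)_i}{i!}u^i .
\end{equation}

\begin{lemma}\label{rem}
For $N\in\bN$ and $0<s<b\le2N$,
\begin{equation}\label{int}
\int_0^\infty\rho_N(s,v)\,v^{-b-1}dv=\Omega_N(s,b).
\end{equation}
For fixed $s>0$, $N=(n+1)J$ and $J\to\infty$,
\begin{equation}\label{small}
\int\rho_N(s,v)\,|P-P_J|(dv)\le\int\rho_{N-1}(s,v)\,|P-P_J|(dv)=O(e^{-J}).
\end{equation}
\end{lemma}

\paragraph{\it Proof.}
The quotient $\rho_N(s,v)/v^s$ is a negative binomial tail probability and equals $B(N,s/2;u)/B(N,s/2)$. Integration by parts turns the left side of (\ref{int}) into
\[
\frac1{(b-s)B(N,s/2)}\int_0^1\Big(\frac{nu}{1-u}\Big)^{(s-b)/2}u^{N-1}(1-u)^{s/2-1}du=\Omega_N(s,b).
\]
Since $n>\Lambda$, the number $C_1=\sum_jb_j|c_j|n^{-b_j}$ is finite. We have $(n/v)^{b_j}\le(n/v)^{b_J}$ if $v>n$ and $j\ge J$, and also if $v\le n$ and $j<J$. So (\ref{tailV}) implies
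\begin{equation}\label{tv}
|P-P_J|(dv)\le1_{\{v\le n\}}P(dv)+C_1n^{b_J}v^{-b_J-1}dv .
\end{equation}
For large $J$ we have $s<b_J\le2(N-1)$. As $\rho_{N-1}$ increases with $v$, the second integral in (\ref{small}) is then at most
\[
\rho_{N-1}(s,n)+C_1\frac{n^{s/2+d+J}\,\Gamma(J+d)\,\Gamma(nJ+s/2-d-1)}{(b_J-s)\,\Gamma(s/2)\,\Gamma((n+1)J-1)} .
\]
Both terms are bounded by a fixed power of $J$ times $(n/(n+1))^N$. For the first this follows from (\ref{rho}) with $u=n/(n+1)$, and for the second from Stirling's formula. Finally, $(n/(n+1))^{n+1}<e^{-1}$. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{approx}.}
For $0<s<n-1$ we obtain from (\ref{rho}) and (\ref{int})
\[
M(s)-M^{(J)}(s)=\int\rho_N(s,v)\,(P-P_J)(dv).
\]
Locally uniformly in ${\rm Re}\,s>0$, the function $\rho_N(s,v)$ is $O(v^{2N})$ at $0$ and $O(v^{{\rm Re}\,s})$ at $\infty$. By (\ref{tv}) and $b_J<2N$, the integral is holomorphic in the strip $0<{\rm Re}\,s<b_J$, and the identity extends to this strip. If $b_J>a+k$, then $M_k-M_k^{(J)}$ is the value of the integral at $s=a+k$, and (\ref{small}) applies. \hfill$\Box$

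\paragraph{\it Proof of theorem~\ref{rec}.}
We use the well-known integration by parts which expresses the reversibility of the Wright--Fisher diffusion. Put $y_i=1+\xi_i$ and $\partial_i=\partial/\partial\xi_i$. The function $y_i^\alpha y_l^\alpha$ vanishes at both ends of each chord of the simplex along which only $y_i$ and $y_l$ vary. Thus, for $i\ne l$ and every $C^1$-function $\phi$,
\[
\cE\big(y_iy_l(\partial_i-\partial_l)\phi+\alpha(y_l-y_i)\phi\big)=0 .
\]
Let $e_j$ be the $j$th elementary symmetric polynomial in the $\xi_i$. On the simplex we have $e_0=1$, $e_1=0$, $e_2=-T/2$ and $e_{n+1}=0$. Take $\phi=f\cdot(\partial_i-\partial_l)e_j$ and sum over $i<l$. Because of $\sum y_i=n$ and $\partial_i^2e_j=0$, the result is
\begin{multline}\label{WF}
\cE\Big(n\sum_iy_i\,\partial_if\,\partial_ie_j-\sum_iy_i\partial_if\,\sum_ly_l\partial_le_j\Big)\\
=\cE\Big(f\sum_{i\ne l}y_iy_l\,\partial_i\partial_le_j+af\sum_i\xi_i\partial_ie_j\Big).
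\end{multline}
Counting monomials we find, for $2\le j\le n$,
\begin{gather*}
\sum\partial_ie_j=(n-j+1)e_{j-1},\quad\sum\xi_i\partial_ie_j=je_j,\quad\sum\xi_i^2\partial_ie_j=e_1e_j-(j+1)e_{j+1},\\
\sum_{i\ne l}y_iy_l\partial_i\partial_le_j=(n-j+1)\big((n-j+2)e_{j-2}+2(j-1)e_{j-1}\big)+j(j-1)e_j .
\end{gather*}
Choose $f=V^s=n^sT^{-s/2}$ with $s\le-2$. Then $\partial_if=-sn^{-2}V^{s+2}\xi_i$ and $\sum y_i\partial_if=-sV^s$. The left side of (\ref{WF}) becomes
\[
\frac sn\,\cE\Big(V^{s+2}\big((j+1)e_{j+1}-je_j\big)\Big)+s\,\cE\Big(V^s\big((n-j+1)e_{j-1}+je_j\big)\Big).
\]
Hence the functions $\cE(e_jV^s)$ satisfy (\ref{H}) for $j=2,\ldots,n$. They are holomorphic on ${\rm Re}\,s<n-1$ and agree with $H_j(s)$ for $j\le2$, and therefore for all $j\le n$. By analytic continuation (\ref{H}) holds in the whole plane also for $j=n$, with $H_{n+1}=0$.

Now add these equations for $j=2,\ldots,n$. The terms at $s+2$ telescope to $-2H_2(s+2)=n^2M(s)$. Within the braces $H_i(s)$ receives the total coefficient $n(n-1)$ if $i=0$, and
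\[
(n-i)(n-i-1)+(n-i)(2i-s)+i(a+i-1-s)=n(n-1+i\alpha-s)
\]
if $2\le i\le n$. This proves (\ref{close}).

By induction, $H_j(s)$ for $j\ge2$ is a combination of $M(s-2),\ldots,M(s-2j+2)$ with rational coefficients whose poles are among $2,4,\ldots,2j-4$. Division by $s-n+1$ gives the assertion on the $R_\ell$. Formula (\ref{Mk}) and its modification follow by taking constant terms at $a+k$, since $M$ has the residue $-b_jc_j$ at $b_j$. \hfill$\Box$

\begin{lemma}\label{pareto}
For $\lambda,r>0$ and $j\in\bN_0$,
\[
\int_\lambda^\infty G_a(rv)\,b_jv^{-b_j-1}dv=\tau_j(r)+\sum_{k=0}^\infty t_k(r)\Big[\frac{b_j\lambda^{s-b_j}}{b_j-s}\Big]_{a+k}.
\]
\end{lemma}

\paragraph{\it Proof.}
Write $b=b_j$. After integration by parts the left side is
\begin{equation}\label{parts}
\lambda^{-b}G_a(\lambda r)+r^b\,\Gamma(a-b,\lambda r)/\Gamma(a),
\end{equation}
where
\[
\Gamma(z,x)=\int_x^\infty y^{z-1}e^{-y}dy=\Gamma(z)-\sum_{k=0}^\infty\frac{(-1)^kx^{z+k}}{k!\,(z+k)} .
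\]
If $s=a+k\ne b$, the two terms with index $k$ add up to $t_k(r)\lambda^{s-b}\,b/(b-s)$. As $z\to-k$, the two singular terms in $\Gamma(z,x)$ together tend to $(-1)^k(\psi(k+1)-\ln x)/k!$. So, if $a+k=b$, the remaining terms of (\ref{parts}) give $\tau_j(r)-t_k(r)\,b\ln\lambda$. This is the asserted value, because $[b\lambda^{s-b}/(b-s)]_b=-b\ln\lambda$. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{main}.}
(a) Let $s=a+k$. If $s\ne b_j$, then $|b_j-s|\ge1/\kappa$ and $b_j\le|b_j-s|+s$. Together with the constant term just computed, this shows that in all cases
\begin{equation}\label{ct}
\bigg|\Big[\frac{b_j(2n)^{s-b_j}}{b_j-s}\Big]_{a+k}\bigg|\le\big(1+\kappa(a+k)\big)(2n)^{a+k-b_j}.
\end{equation}
Now (\ref{bounds}) follows from (\ref{M}) and (\ref{cbound}). By (\ref{tau}) and the reflection formula,
\[
\tau_j(r)=O\big((|\ln r|+\ln b_j)\,r^{b_j}/\Gamma(b_j+1-a)\big),\qquad j\to\infty .
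\]
So both parts of (\ref{single}) have factorially decreasing terms. From (\ref{F}) and (\ref{tailV}) we get
\[
F(r)=\sum_{k=0}^\infty t_k(r)\,\cE(V^{a+k};V<2n)+\sum_{j=0}^\infty c_j\int_{2n}^\infty G_a(rv)\,b_jv^{-b_j-1}dv .
\]
Insert lemma~\ref{pareto}. The resulting double series converges absolutely by (\ref{ct}) and (\ref{cbound}), and by (\ref{M}) the total coefficient of $t_k(r)$ is $M_k$.

(b) For $x>0$ the function $z\mapsto G_a(x/\sqrt{1-z})$ is holomorphic in the unit disc, where $|\arg(x/\sqrt{1-z})|\le\pi/4$. Integrating the gamma density along a ray, we see that its modulus is at most $(\cos(\pi/4))^{-a}=2^{a/2}$. By Cauchy's inequality the same bound holds for its Taylor coefficients. Take $x=r\sqrt{nu}$ and $z=u$. The remainder of the Taylor series after $N$ terms is then
\[
\mathcal K(v)=\sum_{k=0}^\infty t_k(r)\rho_N(a+k,v),\qquad
|\mathcal K(v)|\le\frac{2^{a/2}u^N}{1-u}=\frac{2^{a/2}}n\rho_{N-1}(2,v).
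\]
By (\ref{small}), $\int\mathcal K\,d(P-P_J)=O(e^{-J})$ uniformly in $r$. It remains to identify this integral with the difference in (\ref{unif}).

By (\ref{rho}) and $u\le1$ we have $\int\mathcal K\,dP=F(r)-\sum_{i<N}A_i(r)$. To integrate with respect to $P_J$, put $\rho^*(s,v)=\rho_N(s,v)-v^s1_{\{v>1\}}$. For $j<J$, formula (\ref{int}) and analytic continuation give
\[
b_j\Omega_N(s,b_j)=\frac{b_j}{b_j-s}+\int_0^\infty\rho^*(s,v)\,b_jv^{-b_j-1}dv,\qquad{\rm Re}\,s>0 .
\]
Comparison of the sums in (\ref{rho}) with $\sum_i(s/2)_i2^{-i}/i!=2^{s/2}$ shows that $|\rho^*(s,v)|\le2^N(2n)^{s/2}\min(1,v^{2N})$ for $s>0$. Therefore the series
\[
\mathcal K(v)-G_a(rv)1_{\{v>1\}}=\sum_kt_k(r)\rho^*(a+k,v)
\]
may be integrated termwise against $v^{-b_j-1}dv$. With lemma~\ref{pareto} for $\lambda=1$ we obtain
\[
\int_0^\infty\mathcal K(v)\,b_jv^{-b_j-1}dv=\tau_j(r)+\sum_{k=0}^\infty t_k(r)\,[b_j\Omega_N(s,b_j)]_{a+k}.
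\]
Multiplication by $c_j$ and summation over $j<J$ complete the proof. \hfill$\Box$

\begin{lemma}\label{nb}
Let $\beta>0$, $0<p\le1$ and $\nu_k=(\beta)_k\,p^\beta(1-p)^k/k!$. Then $\sum\nu_k=1$,
\[
G_\beta(px)=\sum_{k=0}^\infty\nu_k\,G_{\beta+k}(x)\qquad\text{and}\qquad\sum_{k\ge K}\nu_k\le2^\beta e^{-pK/2}.
\]
\end{lemma}

\paragraph{\it Proof.}
The identity, which is classical, follows by expanding $e^{(1-p)x}$ in the density. Since $(1-p)e^{p/2}\le(1-p)/(1-p/2)\le1-p/2$, we have
\[
\sum_k\nu_ke^{pk/2}=\Big(\frac p{1-(1-p)e^{p/2}}\Big)^\beta\le2^\beta ,
\]
and Markov's inequality gives the bound. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{mix}.}
On $\{V<2n\}$ apply lemma~\ref{nb} within (\ref{F}), with $\beta=a$, $x=2nr$ and $p=V/(2n)>1/(2n)$. This gives the gamma terms of (\ref{mixture}) with $p_k=\cE(\nu_k;V<2n)\ge0$ and $\sum_{k\ge K}p_k\le2^ae^{-K/(4n)}$.

The complementary event is $\{T\le1/4\}$. By (\ref{tailV}) and (\ref{h}), the density of $T$ on $(0,1)$ is $\sum_kh_kt^{d+k-1}(1-t)^m$ with $h_k\ge0$. This gives the terms $q_kL_k$, and the total weight is $1$. The substitution $t\to t/2$ shows that
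\[
q_k\le2^{m-k}h_kB(d+k,m+1;\tfrac12).
\]
Hence $\sum_{k\ge K}q_k\le2^{m-K}\Pr\{T\le\frac12\}\le2^ae^{-K/(4n)}$, since $m<a$. \hfill$\Box$

\paragraph{\it Proof of theorem~\ref{iff}.}
(i) $\Rightarrow$ (ii). We use cylindrical coordinates around the diagonal, as Ali and Richards (1975) did for a uniform parent. With $\theta$ as above and $\theta_*=\min\theta_i$, write $x_i=z+r(\theta_i-\theta_*)$, so that $z=\min x_i$ and $r^2=\sum(x_i-\bar x)^2$. Then, with a constant $C_2>0$,
\[
F'(r)=C_2\,r^{n-2}\,\cE\bigg(e^{n\theta_*r}\int_0^\infty e^{-nz}\prod_{i=1}^n\big(z+r(\theta_i-\theta_*)\big)^{\alpha_i-1}dz\bigg).
\]
For integer orders the inner integral is a polynomial in $r$ of degree at most $a-n$ with non-negative coefficients. Moreover $n/\Lambda\le-n\theta_*\le\Lambda$. The upper bound is $\theta_i^2\le(n-1)/n$. The lower bound holds because $\theta/|\theta_*|$ lies in the closed simplex, on which $T\le\Lambda^2$.

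Thus $F$ is a probability mixture of the functions $G_\beta(\lambda r)$ with $\beta\in\{n-1,\ldots,a-1\}$ and $n/\Lambda\le\lambda\le\Lambda$. Lemma~\ref{nb} with $p=\lambda/\Lambda\ge1/(n-1)$ gives (ii) and the inequality in (\ref{omega}). By theorem~\ref{tail}(c), only integer powers occur in (\ref{single}). The formula for $\omega_k$ follows by comparing coefficients in $e^{\Lambda r}F'(r)$.

(ii) $\Rightarrow$ (iii) is obvious.

(iii) $\Rightarrow$ (i). By theorem~\ref{main}(a), $F$ extends to an entire function of $\ln r$. For $r>0$ let $\tilde F(r)$ be its value at $\ln r+2\pi\ri$. From
\[
G_\beta(\zeta)=\frac{\zeta^\beta}{\Gamma(\beta)}\int_0^1y^{\beta-1}e^{-\zeta y}dy
\]
we get $|G_\beta(\zeta)|\le e^{2|\zeta|}G_\beta(|\zeta|)\le e^{2|\zeta|}$ for every $\beta>0$ and every value of $\arg\zeta$. Since $\lambda\le\lambda_0$, the integral in (iii) is also an entire function of $\ln r$. Consequently
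\[
\tilde F(r)=\int e^{2\pi\ri\beta}\,G_\beta(\lambda r)\,\omega(d\beta,d\lambda),
\]
and $\tilde F$ is bounded on $(0,\infty)$. On the other hand, (\ref{single}) gives
\begin{equation}\label{mono}
\tilde F(r)-e^{2\pi\ri a}F(r)=\frac{2\pi\ri\,(-1)^ne^{\pi\ri a}}{\Gamma(a)}\sum_{j=0}^\infty\frac{c_j\,r^{b_j}}{\Gamma(b_j+1-a)}.
\end{equation}
Indeed, the terms with $t_k$ cancel. For $a\notin\bN$ the right side then results from the reflection formula, applied to $(1-e^{2\pi\ri a})\Gamma(a-b_j)$. For $a\in\bN$ it results from the logarithms in (\ref{tau}).

So the series in (\ref{mono}) is bounded on $(0,\infty)$. Divide it by $r^a$ and omit the finitely many terms with $b_j<a$. The function
\[
\sum_{b_j\ge a}\frac{c_j\,r^{b_j-a}}{\Gamma(b_j+1-a)}
\]
is again bounded on $(0,\infty)$, and its Laplace transform is holomorphic on ${\rm Re}\,v>0$. For $v>\Lambda$, termwise integration shows that this transform is $v^{a-1}\sum_{b_j\ge a}c_jv^{-b_j}$. Therefore the sum in (\ref{tailV}) has an analytic continuation to a neighbourhood of $\Lambda$. By theorem~\ref{tail}(c), all the orders are integers. \hfill$\Box$

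\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ali, M.M. and Richards, W.A. (1975) On a conjecture concerning the common content of an $n$-cube and a diagonal cylinder. \emph{Ann. Inst. Statist. Math.} 27, 281--287.
\item Craig, C.C. (1929) Sampling when the parent population is of Pearson's type III. \emph{Biometrika} 21, 287--293.
\item Erdmann-Pham, D.D., Terhorst, J. and Song, Y.S. (2020) Exact and arbitrarily accurate non-parametric two-sample tests based on rank spacings. arXiv:2008.06664.
\item Lam, H.-K. (1980) Remarks on the distribution of the sample variance in exponential sampling. \emph{Comm. Statist. Simulation Comput.} 9, 639--647.
\item Osan, R. (2026) Closed forms all the way up: the sample variance of four observations. arXiv:2610.15174.
\item Osan, R., Chu, K.T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations. arXiv:2609.25333.
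\item Pearson, E.S. (1929) Note on Dr. Craig's paper. \emph{Biometrika} 21, 294--302.
\item Robbins, H. and Pitman, E.J.G. (1949) Application of the method of mixtures to quadratic forms in normal variates. \emph{Ann. Math. Statist.} 20, 552--560.
\item Royen, T. (2007a) Exact distribution of the sample variance from a gamma parent distribution. arXiv:0704.1415.
\item Royen, T. (2007b) On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution. arXiv:0710.5749.
\item Royen, T. (2008) The exact distribution of the sample variance from bounded continuous random variables. arXiv:0810.1572.
\item Royen, T. (2010) The distribution of the square sum of Dirichlet random variables and a table with quantiles of Greenwood's statistic. arXiv:1008.4059.
\end{list}

\end{document}
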